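# Representation identification without supervision: a sharp condition and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering independent latent variables from a nonlinear mixture is widely held to require auxiliary information or strong structure on the mixing. Ahuja et al. (2022) asked how few supervised tasks suffice if the learned representation is constrained to have independent components. We show that typically no task is needed. For arbitrary $C^s$ mixings and representations, independence identifies the latents if and only if at most one latent log-density is $C^{s-1}$ on some interval. For neural networks of any size, identification also holds for generic analytic densities. We then make identification quantitative. When the log-densities are rough with exponent $\alpha$, approximate independence implies approximate recovery, with a sharp exponent. With $d$ latents, $n$ samples and $1+\alpha<s\le d$, the minimax recovery error is of order $n^{-s/(2\alpha s+d)}$. This rate is attained without labels, and no fixed number of noisy tasks improves it.

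## 1 Introduction

Linear independent component analysis (ICA) rests on an exact criterion: independent sources can be separated if and only if at most one is Gaussian (Comon, 1994). For nonlinear mixtures, the basic results are negative (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Much subsequent work therefore asks what must be added to independence.

Ahuja et al. (2022) add labels caused by the latents. They study empirical risk minimization under an independence constraint (IC-ERM) and prove that $d$ tasks identify $d$ non-Gaussian latents. They also treat a single task, assuming identically distributed latents, a polynomial log-density of high degree, and a polynomial log-Jacobian. Two questions remain.

- **When is supervision needed at all?** One would like a condition on the latent distribution that decides identifiability, with no structure imposed on the mixing beyond smoothness.
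- **Does identification survive finite data?** A learner only achieves approximate independence. It matters how this error propagates, and how much labels help.

**Contributions.** We answer both questions by comparing the regularity of the latent densities with that of the mixing.

- We give a necessary and sufficient condition for unsupervised identification under arbitrary $C^s$ mixing (Theorem 1). It has the form of Comon's criterion, with smoothness in place of Gaussianity.
- For neural networks with standard activations, we give a condition that generic analytic densities satisfy (Theorem 2, Proposition 1).
- We bound the recovery error by the optimal power of the total correlation of the representation (Theorem 3).
- We find the minimax recovery rate for $1+\alpha<s\le d$ and show that it does not depend on the number of tasks (Theorem 4). Identification and the rate extend to dependent latents (Corollary 1).

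## 2 Related work

**Nonlinear ICA with auxiliary information.** Hyvärinen et al. (2019) and Khemakhem et al. (2020) assume that the latents are independent given an observed variable that takes sufficiently many values. Ahuja et al. (2022) and Lachapelle et al. (2023) use tasks downstream of the latents. The finite-sample analyses of Lyu and Fu (2022) and Jiang (2026) use auxiliary variables.

**Nonlinear ICA without auxiliary information.** One approach restricts the Jacobian of the mixing through orthogonality, conformality or sparsity (Gresele et al., 2021; Buchholz et al., 2022; Zheng et al., 2022). Another combines piecewise affine maps with mixture priors, chiefly Gaussian, for both the truth and the learner (Kivva et al., 2022; Wu, 2026).

The closest works use the fact that a smooth map cannot erase a singularity of a density, and we build on this idea. Barin-Pacela et al. (2024) allow arbitrary diffeomorphisms and recover a finite quantization of the latents from a grid of discontinuities. Manring and Huang (2026) obtain exact recovery for analytic maps and i.i.d. sources whose known density has finitely many kinks. Their sources, such as the Laplace law, fall outside our conditions. To our knowledge, no earlier work characterizes exact unsupervised recovery under arbitrary smooth mixing, or gives its minimax rate.

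**Other works.** Lemma 1 uses classical methods for the regularity of functional equations (Świątak, 1976; Járai, 2005). Theorem 2 uses Abel's elimination method from web geometry (see Pereira and Pirio, 2015). Its gluing step is related to the rigidity of product structures (Kleiner et al., 2024). Our estimator is built from pairwise tests in the manner of Le Cam and Birgé (Birgé, 2006). That singular densities speed up parametric estimation is classical (Ibragimov and Has'minskii, 1981).

## 3 Problem Setup

### 3.1 Data generation process

**Assumption 1.** Let $d\ge2$. The latents $Z_1,\dots,Z_d$ are mutually independent. Each $Z_i$ has density $e^{f_i}$ on an open interval $I_i$ and zero elsewhere, where $f_i:I_i\to\mathbb R$ is Borel. The observations and labels are
$$X\leftarrow g(Z),\qquad Y\leftarrow\Gamma Z+N_Y\quad\text{or}\quad Y\leftarrow\mathsf{Bernoulli}(\mathrm{sigmoid}(\Gamma Z)).$$
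Here $g$ is a homeomorphism from $\mathcal Z=\prod_iI_i$ onto an open set $\mathcal X\subseteq\mathbb R^d$, the matrix $\Gamma$ is $k\times d$, and $N_Y$ is independent centered noise. The number of tasks $k$ may be zero.

For noninteger $\beta$, the class $C^\beta$ consists of functions whose derivatives of order $\lfloor\beta\rfloor$ are locally Hölder with exponent $\beta-\lfloor\beta\rfloor$. We say that $f_i$ has a property *somewhere* if, on some open interval, it agrees almost everywhere with a function having that property. Otherwise it has the property *nowhere*.

### 3.2 Identifiability

**Definition 1.** A representation $\Phi:\mathcal X\to\mathbb R^d$ *recovers* $Z_i$ if some coordinate of $\Phi\circ g$ is a continuous, strictly monotone function of $z_i$ alone. It *identifies* $Z$ if it recovers every $Z_i$.

Without labels this is the best possible guarantee, since permutations and coordinatewise maps preserve independence.

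## 4 Identification via independence constrained ERM

With $R$ the square or cross-entropy risk, the IC-ERM problem of Ahuja et al. (2022) is
$$\min_{\Theta\in\mathbb R^{k\times d},\ \Phi\in\mathcal H_\Phi}R(\Theta\circ\Phi)\quad\text{subject to the components of }\Phi(X)\text{ being independent}.\tag{1}$$
Call $\Phi\in\mathcal H_\Phi$ *feasible* if it satisfies the constraint. The marginals of $\Phi(X)$ are unrestricted. Our positive results apply to every feasible $\Phi$, so they hold for every $k\ge0$.

### 4.1 Identification when the mixing is an arbitrary smooth map

**Theorem 1.** *Let Assumption 1 hold and let $s\in[1,\infty]$. Suppose that $g$ is a $C^s$ diffeomorphism and that $\mathcal H_\Phi$ consists of all $C^s$ diffeomorphisms from $\mathcal X$ onto open subsets of $\mathbb R^d$.*

*(a) If $f_i$ is nowhere $C^{s-1}$, then every feasible $\Phi$ recovers $Z_i$.*

*(b) Every feasible $\Phi$ identifies $Z$ if and only if at most one of $f_1,\dots,f_d$ is somewhere $C^{s-1}$.*

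**Proof sketch.** Let $h=\Phi\circ g$, and let $\psi_j$ be the log-densities of the learned components. By change of variables, $\sum_if_i(z_i)-\sum_j\psi_j(h_j(z))$ is $C^{s-1}$. Suppose that at some point no $\nabla h_j$ is parallel to the $i$-th axis. Averaging locally over the hyperplanes $\{z_i=t\}$ then smooths every term except $f_i(t)$. Hence $f_i$ must itself be $C^{s-1}$ there. The full proof is in Appendices A and B.

**Why is this consistent with the impossibility results?** The classical counterexamples are built from distribution functions, which have only one more derivative than the densities. Theorem 1 shows that, for rough densities, every counterexample must fail to be $C^s$. The hypothesis is a joint one on latents and mixing: the densities are rough in coordinates in which $g$ is smooth.

**Remark (one task fixes the scale).** Suppose that $\Phi$ identifies $Z$ and that $\Theta\Phi(X)=\Gamma Z$, which is the optimality condition in (1). Varying one latent at a time shows that the learned copy of $Z_i$ is affine in $Z_i$ whenever column $i$ of $\Gamma$ is nonzero. One task with nonzero coefficients thus gives identification up to permutation, scaling and shift.

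### 4.2 Identification when the mixing is a neural network

Neural networks are more regular than general smooth maps, because they satisfy algebraic differential equations. This lets us treat smooth latents.

**Definition 2.** An analytic function on a connected open set is *differentially algebraic* (DA) if it and its partial derivatives generate a field of finite transcendence degree over $\mathbb Q$. A *network map* is an injective, locally bi-Lipschitz map $h$ between open subsets of $\mathbb R^d$ with the following property. Every point lies in a ball on which $h(z)\in\{h^1(z),\dots,h^M(z)\}$ for finitely many maps $h^m$ with DA coordinates, called *branches*. The map is *piecewise affine* if its branches are affine.

A DA function of one variable satisfies a nontrivial polynomial differential equation with integer coefficients. Constants, $\exp$, $\log$, $\sin$, square roots and the error function are DA. By the chain rule, the class is closed under arithmetic, composition and local inversion.

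Thus every injective, locally bi-Lipschitz map computed by a finite network with ReLU, leaky ReLU, ELU, tanh, softplus, GELU, softmax or layer normalization is a network map. Compositions and inverses of network maps are again network maps (Appendix C).

**Theorem 2.** *Let Assumption 1 hold, let $g$ and $\Phi$ be network maps, and let $\Phi(X)$ have independent components. Then $\Phi$ identifies $Z$ in each of the following cases.*

*(a) Every $f_i$ is nowhere DA.*

*(b) Both maps are piecewise affine, and every $f_i$ is nowhere a polynomial of degree at most two.*

Part (b) covers every positive analytic density on $\mathbb R$ other than the Gaussians. The conditions of Theorems 1 and 2(a) hold after an arbitrarily small random perturbation.

**Proposition 1.** *Let $f_i=f_i^0+\varepsilon W_i-c_i$, where $\varepsilon>0$ and $c_i$ is a normalizing constant, assumed finite.*

*(a) If $f_i^0$ is $C^1$ and $W_i$ is a Brownian motion, then $f_i$ is almost surely nowhere $C^1$.*

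*(b) If $f_i^0$ is analytic and $W_i$ is a centered Gaussian process with covariance $e^{-(t-t')^2/2}$, then $f_i$ is almost surely analytic and nowhere DA.*

The exceptional null event does not depend on $g$ or $\Phi$. In case (b), identification therefore holds simultaneously for all architectures and all weights. Both results are proved in Appendix C.

## 5 Approximate independence and finite samples

On a compact set, smooth maps can approximate the classical counterexamples, as Manring and Huang (2026) point out. A quantitative theory therefore needs norm bounds. Fix $0<\alpha<1$, $1+\alpha<s<\infty$ and $L\ge2$. Write $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$.

**Assumption 2.** Each $I_i$ equals $(0,1)$. Each $f_i$ belongs to the class $\mathcal F$ of log-densities on $[0,1]$ satisfying
$$L^{-1}|J|^\alpha\le\operatorname{osc}_Jf\le L|J|^\alpha\quad\text{for all intervals }J\subseteq[0,1].$$
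The mixing belongs to the class $\mathcal G=\mathcal G(s,L)$ of diffeomorphisms of $\mathbb R^d$ for which $|g(0)|$, $\|Dg\|_{C^{s-1}(\mathbb R^d)}$ and $\sup\|(Dg)^{-1}\|$ are at most $L$. Matrices carry the operator norm.

For an example, add to any Lipschitz log-density a nonzero multiple of the Weierstrass function $\sum_{j\ge1}b^{-\alpha j}\sin(b^jt)$, with $b$ large, and normalize. The result lies in $\mathcal F$ for some $L$ (Falconer, 2003, Example 11.3). We assume that $\mathcal F$ is nonempty.

We measure recovery by
$$\operatorname{err}(\Phi)=\Big(\min_\pi\ \inf_{\phi_1,\dots,\phi_d}\ \sum_i\mathbb E\big|Z_i-\phi_i(\Phi_{\pi(i)}(X))\big|^\alpha\Big)^{1/\alpha},$$
where $\pi$ is a permutation and the $\phi_i:\mathbb R\to\mathbb R$ are monotone. By Markov's inequality, all latents are then recovered to within a constant times $\operatorname{err}(\Phi)$ on 99% of inputs.

### 5.1 Approximate independence

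Let $\operatorname{dep}(V)$ be the $L^1$ distance between the density of $V$ and the product of its marginals. Let $\operatorname{TC}(V)$, the total correlation, be the corresponding Kullback–Leibler divergence.

**Theorem 3.** *Under Assumptions 1 and 2, there is $C=C(d,\alpha,s,L)$ such that every $\Phi\in\mathcal G$ satisfies*
$$\operatorname{err}(\Phi)\le C\operatorname{dep}(\Phi(X))^{1/\alpha}\le C\big(2\operatorname{TC}(\Phi(X))\big)^{1/(2\alpha)}.$$
*In neither bound on the error can the exponent be increased.*

**Proof sketch.** By compactness and exact identification, a nearly independent representation is close to a coordinatewise map. We then compare two parallel lines in latent space. If the learned coordinate is misaligned between them by $\delta$, a rough function must nearly cancel its own translate by $\delta$. This leaves a residual of order $\delta^\alpha$. Appendix D gives the details.

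### 5.2 The minimax rate

Take $N_Y$ standard Gaussian in the regression model. An estimator sees $n$ independent copies of $(X,Y)$, knows $\Gamma$, and returns any Borel map $\hat\Phi:\mathbb R^d\to\mathbb R^d$. Define $\mathcal R_n=\inf_{\hat\Phi}\sup\mathbb E\operatorname{err}(\hat\Phi)$, with the supremum over $f_i\in\mathcal F$ and $g\in\mathcal G$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) An estimator that uses no labels satisfies $\sup\mathbb E\operatorname{err}(\hat\Phi)\le Cn^{-1/(2\alpha+\max\{1,d/s\})}$.*

*(b) For every fixed $k\ge0$ and $\Gamma$, there is $c>0$ such that $\mathcal R_n\ge cn^{-s/(2\alpha s+d)}$ for all large $n$.*

*In particular, if $1+\alpha<s\le d$, then for every number of tasks*
$$\mathcal R_n\asymp n^{-s/(2\alpha s+d)}.$$

The proof is in Appendix E.

**Significance of Theorem 4.** The classical rate for regressing a $C^s$ function on noisy labels is $n^{-s/(2s+d)}$ (Stone, 1982). The unlabeled rate is faster: for $s=2$ and $\alpha=1/2$, it is $n^{-2/(2+d)}$ against $n^{-2/(4+d)}$. The reason is that a misalignment $\delta$ costs divergence of order $\delta^2$ in the labels, but $\delta^{2\alpha}$ in the inputs.

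### 5.3 Dependent latents

**Corollary 1.** *Replace independence by the assumption that $Z$ has density proportional to $\exp(v(z)+\sum_if_i(z_i))$ on $\mathcal Z$.*

*(a) In the setting of Theorem 1, let $v$ be $C^{s-1}$ and let every $f_i$ be nowhere $C^{s-1}$. Suppose that the log-density of $\Phi(X)$ on $\Phi(\mathcal X)$ is a $C^{s-1}$ function plus a sum of Borel functions of single coordinates. Then $\Phi$ identifies $Z$.*

*(b) Theorem 4 remains true if $v$ is an unknown $L$-Lipschitz function on $\mathbb R^d$ bounded by $L$.*

## 6 Conclusion

Independence identifies nonlinear representations once the latent densities are less regular than the class of mixings. For $C^s$ maps the condition is exact, and for neural networks it holds generically. For uniformly rough latents, identification is stable, and noisy labels do not improve the minimax rate when $s\le d$.

Several limitations remain. We assume that $X$ is observed without noise. The estimator is not computationally efficient, and its constants come from a compactness argument. The bounds in Theorem 4 do not match when $s>d$. The rates require Assumption 2, so they do not cover the random densities of Proposition 1.

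# Appendix

## A The functional equation

Suppose that $h=\Phi\circ g$ is injective and locally bi-Lipschitz, and that $h(Z)$ has independent components. Then $h(Z)$ has a density $\prod_jq_j$ with finite Borel factors. Put $\psi_j=\log q_j$ where $q_j>0$, and $\psi_j=0$ elsewhere. The change of variables formula gives
$$\sum_if_i(z_i)-\sum_j\psi_j(h_j(z))=w(z)\quad\text{for almost every }z\in\mathcal Z,\tag{2}$$
with $w=\log|\det Dh|$. The results of this section apply to arbitrary Borel $\psi_j$ and to any $w$ of the stated class. Throughout, $\beta\in[0,\infty]$.

**Lemma 1.** *Let $U\subseteq\mathbb R^d$ be open, and let $u_1,\dots,u_N\in C^{1+\beta}(U)$, $N\ge2$, have pairwise linearly independent gradients everywhere. Let $F_l:\mathbb R\to\mathbb R$ be Borel and $w\in C^\beta(U)$. If $\sum_lF_l(u_l)=w$ almost everywhere, then each $F_l$ agrees almost everywhere on $u_l(U)$ with a $C^\beta$ function.*

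*Proof.* The claim is local and symmetric in $l$, so we consider $F_1$ near a given point. Choose a vector there that is orthogonal to $\nabla u_1$ but to no other $\nabla u_l$. This is possible because a real vector space is not a finite union of proper subspaces.

Take $C^{1+\beta}$ coordinates $(t,x,x'')$ with $t=u_1$ and with $\partial_x$ equal to this vector at the point. On a small closed box, $|\partial_xu_l|\ge c>0$ for all $l\ge2$. By Fubini's theorem, we can fix $x''$ so that
$$F_1(t)=w(t,x)-\sum_{l\ge2}F_l(u_l(t,x))\tag{3}$$
for almost every $(t,x)$ in an open rectangle $J\times J'$.

*Boundedness.* Let $E_l$ be the set of $r$ in the bounded range of $u_l$ with $|F_l(r)|>M$. For large $M$ we have $\sum_{l\ge2}|E_l|<c|J'|$. For each $t$, the set $\{x:u_l(t,x)\in E_l\}$ has measure at most $|E_l|/c$. So for almost every $t$, some $x$ satisfies (3) and avoids all these sets. This gives $|F_1(t)|\le\sup|w|+NM$. By symmetry, every $F_l$ is locally essentially bounded on $u_l(U)$.

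*Regularity.* Take $\chi\in C_c^\infty(J')$ with integral one. The map $(t,x)\mapsto(t,u_l(t,x))$ has a $C^{1+\beta}$ inverse $(t,r)\mapsto(t,\xi_l(t,r))$. The kernel $K_l=\chi(\xi_l)|\partial_r\xi_l|$, extended by zero, is $C^\beta$ on $J\times\mathbb R$. It vanishes for $r$ outside a compact subset of $u_l(U)$. Integrating (3) against $\chi$ gives, for almost every $t$,
$$F_1(t)=\int\chi(x)w(t,x)\,dx-\sum_{l\ge2}\int F_l(r)K_l(t,r)\,dr.$$
The right side is $C^\beta$ in $t$. ∎

Say that $i$ is *aligned* at $z$ if some $\nabla h_j(z)$ is parallel to the basis vector $e_i$.

**Lemma 2.** *Suppose that (2) holds on an open set on which $h$ is $C^{1+\beta}$, $Dh$ is invertible and $w$ is $C^\beta$. If $i$ is not aligned at some point, then on some open box $B$ on which $i$ is nowhere aligned, (2) takes the form*
$$\sum_{l=1}^d\tilde f_l(z_l)-\sum_{j\in S}\psi_j(h_j(z))=w(z),\qquad\tilde f_i=f_i,\tag{4}$$
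*where the functions $z_1,\dots,z_d$ and $h_j$, $j\in S$, have pairwise independent gradients. After changes on null sets, all univariate functions in (4) are $C^\beta$ on the relevant intervals.*

*Proof.* Start with a box on which $i$ is nowhere aligned, and go through the pairs $(l,j)$. If $\nabla h_j$ is not parallel to $e_l$ at some point of the current box, shrink to a box on which it is never parallel. In the final box, each pair is parallel everywhere or nowhere.

If $\nabla h_j$ is parallel to $e_l$, then $h_j$ depends only on $z_l$, and we absorb $-\psi_j(h_j)$ into $f_l$. This never happens for $l=i$. Let $S$ consist of the remaining indices $j$, and apply Lemma 1. ∎

**Proposition 2.** *Suppose that (2) holds on the box $\mathcal Z$, with $h\in C^{1+\beta}$, $Dh$ invertible and $w\in C^\beta$. If $f_i$ is nowhere $C^\beta$, then some $h_j$ is a function of $z_i$ alone, with nonvanishing derivative.*

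*Proof.* By Lemma 2, $i$ is aligned everywhere. The sets $\{z:\nabla h_j(z)\parallel e_i\}$, $j=1,\dots,d$, are relatively closed and cover $\mathcal Z$. They are disjoint because $Dh$ is invertible. By connectedness, one of them is all of $\mathcal Z$. ∎

## B Proof of Theorem 1: smooth mixing

Part (a) is Proposition 2 with $\beta=s-1$. The same proposition proves Corollary 1(a), since the two additional $C^{s-1}$ terms can be moved into $w$.

**Sufficiency in (b).** After relabeling, part (a) shows that $h_i$ is a strictly monotone function of $z_i$ for each $i<d$. Since $Dh$ is invertible, $\partial_dh_d$ never vanishes, and we may take it positive. The variable $h_d(Z)$ is independent of $(Z_1,\dots,Z_{d-1})$. Hence $h_d(y,Z_d)$ has the same law for almost every $y$.

Two continuous, strictly increasing functions $a,b$ that send $Z_d$ to the same law are equal. Indeed, $a(t)<b(t)$ would give
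$$\mathbb P(a(Z_d)\le b(t))>\mathbb P(Z_d\le t)=\mathbb P(b(Z_d)\le b(t)).$$
So $h_d(y,\cdot)$ is the same function for almost every $y$, and by continuity for every $y$.

**Necessity in (b).** We use a local version of the construction of Hyvärinen and Pajunen (1999). Suppose that $f_1,f_2$ are $C^{s-1}$ on open intervals $J_1,J_2$. Let $P=(P_1,P_2)$ be the pair of distribution functions. It is a $C^s$ diffeomorphism on $J_1\times J_2$, and $P(Z_1,Z_2)$ is uniform on the unit square.

Take a closed disc in $P(J_1\times J_2)$. Let $T$ rotate each concentric circle by an angle that depends smoothly on the radius, is a small nonzero constant near the center, and vanishes near the boundary. Outside the disc, let $T$ be the identity. Then $T$ preserves area, so $h=(P^{-1}\circ T\circ P)\times\mathrm{id}$ is a $C^s$ diffeomorphism of $\mathcal Z$ that preserves the law of $Z$.

The map $h$ is the identity whenever $(z_1,z_2)$ lies outside a compact subset of $J_1\times J_2$. A permuted coordinatewise map with this property is the identity everywhere, and $h$ is not. Thus $h\circ g^{-1}$ is feasible and does not identify $Z$. ∎

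## C Proof of Theorem 2: neural networks

**Preliminaries.** Let $h$ be a network map, and let $O$ be the open set on which it is analytic. Two distinct branches agree only on a closed null set. Away from these sets, continuity forces $h$ to follow one branch locally. So $O$ has full measure. By the identity theorem, $h$ equals a branch near each point of $O$.

Near a given point $z$, keep only the branches that coincide with $h$ on open sets accumulating at $z$. By density of $O$, these still describe $h$ near $z$. They take the value $h(z)$ at $z$, and their Jacobians at $z$ are invertible by the bi-Lipschitz bound. Composing or inverting these branches shows that network maps, and piecewise affine maps, are closed under composition and inversion.

Now let $h=\Phi\circ g$. We first show that every $i$ is aligned throughout $O$. If not, Lemma 2 with $\beta=\infty$ gives (4) on a box $B$, with smooth univariate functions and with $h$ and $w$ DA.

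**Case (a).** Write (4) as $\sum_{l=1}^NF_l(u_l)=w$, with $u_1=z_i$ and $F_1=f_i$. Let $G$ be the vector of all functions $F_l^{(m)}(u_l)$ with $0\le m<N$. Differentiating $N$ times in a constant direction $\xi$ shows that
$$\sum_l(\xi\cdot\nabla u_l)^NF_l^{(N)}(u_l)$$
is an affine function of $G$ with DA coefficients.

At a fixed point, the $N$ polynomials $\xi\mapsto(\xi\cdot\nabla u_l)^N$ are linearly independent. To isolate the $l$-th one, differentiate once for each $l'\ne l$, in a direction orthogonal to $\nabla u_{l'}$ but not to $\nabla u_l$. Hence some choice of $N$ directions $\xi$ gives a linear system that is invertible on a smaller box.

Solving this system expresses each $F_l^{(N)}(u_l)$ as an affine function of $G$ with DA coefficients. On a segment parallel to $e_i$, we therefore have
$$G'=AG+b,$$
where the entries of $A$ and $b$ are DA. Solutions of this linear system are analytic. All derivatives of $G$ lie in the field generated by the finitely many entries of $G$ and by the entries of $A,b$ and their derivatives. This field has finite transcendence degree. Since $f_i$ is an entry of $G$, it is somewhere DA, a contradiction.

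**Case (b).** On $B$, write $z=Av+b$ with $v=h(z)$. The function $w$ is constant. As $i$ is not aligned, row $i$ of $A$ has two nonzero entries $A_{ij}$ and $A_{ij'}$. Applying $\partial_{v_j}\partial_{v_{j'}}$ to (4) gives
$$\sum_lA_{lj}A_{lj'}\tilde f_l''(z_l)=0.$$
Varying $z_i$ alone shows that $f_i''$ is constant on an interval, a contradiction.

**Gluing.** On $O$, the Jacobian is now a scaled permutation matrix. We show that the permutation is constant. Let $O_\pi$ be the open set on which it equals $\pi$, and let $C_\pi$ be the closure of $O_\pi$ in $\mathcal Z$. The sets $C_\pi$ cover $\mathcal Z$. Put
$$\Sigma=\bigcup_{\pi\ne\pi'}(C_\pi\cap C_{\pi'}),$$
a relatively closed set disjoint from $O$.

Fix a countable cover of $\mathcal Z$ by balls with their branches. At $z\in\Sigma$, taking limits yields two branches that agree at $z$ and whose Jacobians $A,A'$ at $z$ are invertible scaled permutation matrices with different permutations. Their determinants have the same sign, because an injective continuous map on a connected open set has constant orientation.

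We claim that $A-A'$ has rank at least two. The matrix $\Pi=A^{-1}A'$ is a nondiagonal scaled permutation matrix with positive determinant. A cycle of length $\ell$ contributes at least $\ell-1$ to the rank of $\Pi-I$. So rank one would force $\Pi$ to be the identity apart from one block $\begin{pmatrix}0&a\\b&0\end{pmatrix}$ with $ab=1$. Then $\det\Pi=-1$, which is impossible.

By the implicit function theorem, $\Sigma$ is therefore covered by countably many submanifolds of codimension two. Every projection of $\Sigma$ onto a hyperplane is null. Any two small balls in $\mathcal Z\setminus\Sigma$ can thus be joined by a segment avoiding $\Sigma$, so $\mathcal Z\setminus\Sigma$ is connected.

This connected set is partitioned by the relatively closed sets $C_\pi\setminus\Sigma$. Hence $O=O_\pi$ for a single $\pi$. Since $h$ is locally Lipschitz and $O$ has full measure, each $h_{\pi(i)}$ depends only on $z_i$. Injectivity makes it strictly monotone. ∎

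**Proof of Proposition 1.** Part (a) follows because Brownian paths are almost surely continuous and nowhere differentiable.

For (b), we can write $W_i(t)=e^{-t^2/2}\sum_{m\ge0}\xi_mt^m/\sqrt{m!}$ with independent standard Gaussian $\xi_m$, so the paths are analytic. Fix $t_0\in I_i$. The spectral density of $W_i$ is positive, so $(f_i'(t_0),\dots,f_i^{(m)}(t_0))$ is a nondegenerate Gaussian vector for every $m$.

If $f_i$ is somewhere DA, then $P(f_i',\dots,f_i^{(m)})=0$ on an interval, for some $m$ and some nonzero integer polynomial $P$. By analyticity, this also holds at $t_0$. That event has probability zero for each of the countably many $P$. ∎

## D Proof of Theorem 3: approximate independence

Let $Q=[0,1]^d$ and fix $\beta$ with $\alpha<\beta<\min\{1,s-1\}$. Members of $\mathcal G$, their inverses, and compositions of two such maps lie in $\mathcal G(1+\beta,K)$ for a fixed $K$.

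Each $f\in\mathcal F$ vanishes somewhere, because $\int_0^1e^f=1$. Hence $|f|\le L$. When needed, we extend $f$ continuously by constants to $\mathbb R$. The constants $c,C>0$ depend only on the class parameters and may change from line to line.

We first show that a rough function cannot nearly cancel a translate of itself. Fix integers $M\ge m$ with $m^\alpha\ge4L^2$ and $mM^{\alpha-1}\le1$.

**Lemma 3.** *Let $f\in\mathcal F$ and $\lambda\ne0$. Let $J$ be a closed interval of length $M|\lambda|$ with $J,J+\lambda\subseteq[0,1]$. For every $a\in\mathbb R$,*
$$\sup_{t\in J}|f(t+\lambda)-f(t)-a|\ge|\lambda|^\alpha/m.$$

*Proof.* By reflection, assume $\lambda>0$. Call the supremum $\mu$. Summing $M$ consecutive increments gives $M|a|\le L(M\lambda)^\alpha+M\mu$, so $m|a|\le L\lambda^\alpha+m\mu$.

Two points in a subinterval of length $m\lambda$ are joined by at most $m$ steps of size $\lambda$ and one shorter step. Therefore
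$$4L\lambda^\alpha\le L^{-1}(m\lambda)^\alpha\le m(|a|+\mu)+L\lambda^\alpha\le2L\lambda^\alpha+2m\mu.\qquad∎$$

**Proposition 3.** *Let $f_i\in\mathcal F$ and $h\in\mathcal G(1+\beta,K)$. Suppose that $\|\psi_j\|_{C^\alpha(\mathbb R)}\le K$ and $\|w\|_{C^\beta(Q)}\le K$. Define the residual*
$$\Delta(z)=\sum_if_i(z_i)-\sum_j\psi_j(h_j(z))-w(z).$$
*There are a permutation $\pi$ and monotone functions $\phi_i$ such that*
$$\sum_i\int_Q|z_i-\phi_i(h_{\pi(i)}(z))|^\alpha\,dz\le C\int_Q|\Delta|.$$

*Proof.* Put $\epsilon=\int_Q|\Delta|$. It suffices to treat $\epsilon\le\epsilon_0$ for a constant $\epsilon_0>0$, since otherwise we can take $\phi_i=0$.

*Step 1: coarse alignment.* For every $\theta>0$, there is $\epsilon_0>0$ such that $\epsilon\le\epsilon_0$ implies, after permuting the coordinates of $h$,
$$|\partial_lh_j|\le\theta\ \text{ on }Q\text{ for }l\ne j,\qquad|\partial_ih_i(z)-\partial_ih_i(z')|\le\theta\ \text{ for }z,z'\in Q\text{ with }z_i=z_i'.\tag{5}$$
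Otherwise, take a violating sequence with $\epsilon\to0$. By the Arzelà–Ascoli theorem, along a subsequence $h$ converges in $C^1(Q)$, and $f_i,\psi_j,w$ converge locally uniformly.

The limit satisfies (2), with $h\in C^{1+\beta}$, $Dh$ invertible and $w\in C^\beta$. The limiting $f_i$ lie in $\mathcal F$, so they are nowhere $C^\beta$. By Proposition 2, the limiting $h$ is coordinatewise up to permutation. This contradicts the violation of (5).

*Step 2: comparing two lines.* We treat $i=1$; the other coordinates are identical. Write $z=(t,y)$ and $H_y(t)=h_1(t,y)$. Choose $y'$ with $\int_0^1|\Delta(t,y')|\,dt\le\epsilon$.

For small $\theta$, (5) gives $|H_y'|\ge1/(2K)$ for all $y$. Extend $H_{y'}$ affinely beyond $[0,1]$ to a $C^1$ bijection of $\mathbb R$, and let $\phi_1$ be its inverse. Fix $y$ and put $\tau=\phi_1\circ H_y$. Our goal is to bound $\delta(t)=|\tau(t)-t|$.

By (5), $|H_y-H_{y'}|\le d\theta$ and $|H_y'-H_{y'}'|\le\theta$ on $[0,1]$. Also $\tau'(t)=H_y'(t)/H_{y'}'(\tau(t))$, and $H_{y'}'$ is $\beta$-Hölder. It follows that
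$$\delta(t)\le\eta,\qquad|\tau'(t)-1|\le\eta,\qquad\text{where }\eta=C\theta^\beta.$$
We take $\theta$ small enough that $(M+4)\eta\le1/2$.

On $D=\{t\in[0,1]:\tau(t)\in[0,1]\}$, define $E(t)=\Delta(\tau(t),y')-\Delta(t,y)$. The terms containing $\psi_1$ cancel, because $H_{y'}(\tau(t))=H_y(t)$. Thus
$$E(t)=f_1(\tau(t))-f_1(t)+\rho(t),$$
where $\rho$ collects a constant, the terms containing $w$, and the terms containing $\psi_j$ for $j\ge2$. Since $|\partial_1h_j|\le\theta$ for these $j$,
$$|\rho(t)-\rho(t')|\le C\big(\theta^\alpha|t-t'|^\alpha+|t-t'|^\beta\big),\tag{6}$$
with $C$ independent of $\theta$. In particular, $E$ has a bounded $\alpha$-Hölder constant.

*Step 3: misalignment forces a residual.* Fix $t_0$ with $\lambda=\tau(t_0)-t_0\ne0$. Let $J$ be the closed interval of length $M|\lambda|$ at distance $2|\lambda|$ from $t_0$, placed to the right if $t_0\le1/2$ and to the left otherwise. Its $2|\lambda|$-neighborhood lies in $[0,1]$. For $t\in J$,
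$$|\tau(t)-t-\lambda|\le(M+2)\eta|\lambda|\le|\lambda|/2.\tag{7}$$
So $J\subseteq D$. By (6) and (7), there is a constant $a$ such that on $J$
$$\big|E(t)-\big(f_1(t+\lambda)-f_1(t)-a\big)\big|\le C\big(\eta^\alpha+\theta^\alpha+\eta^{\beta-\alpha}\big)|\lambda|^\alpha.$$

Now fix $\theta$ so that the right side is at most $|\lambda|^\alpha/(2m)$. Lemma 3 gives $\sup_J|E|\ge|\lambda|^\alpha/(2m)$. By the Hölder bound on $E$, we have $|E|\ge|\lambda|^\alpha/(4m)$ on a subinterval of length $c|\lambda|$. Hence
$$\delta(t_0)^\alpha\le\frac{C}{\delta(t_0)}\int_J|E|.$$

*Step 4: integration.* By (7), $\delta(t_0)/2\le\delta(t)\le3\delta(t_0)/2$ on $J$. Therefore, for every $t_0\in[0,1]$,
$$\delta(t_0)^\alpha\le C\int_{D\cap\{\delta>0\}}\frac{|E(t)|}{\delta(t)}\,\mathbf 1\big\{|t-t_0|\le2(M+2)\delta(t)\big\}\,dt.$$
Integrating over $t_0$ and using $\tau'\ge1/2$ gives
$$\int_0^1|t-\phi_1(h_1(t,y))|^\alpha\,dt\le C\int_D|E|\le C\Big(\epsilon+\int_0^1|\Delta(t,y)|\,dt\Big).$$
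Integrating over $y$ completes the proof. ∎

**Proof of Theorem 3.** Let $h=\Phi\circ g$, $V=h(Z)$ and $\epsilon=\operatorname{dep}(V)$. The density of $V$ is $p_V=e^\Psi\mathbf 1_{h(Q)}$, where
$$\Psi=\sum_if_i\circ(h^{-1})_i+\log|\det Dh^{-1}|$$
has bounded $C^\alpha(\mathbb R^d)$ norm. We replace the marginal densities $q_j$ by conditional densities, whose logarithms inherit this bound on their supports.

Let $V_{-j}$ denote $V$ without its $j$-th coordinate. Marginalization and the triangle inequality give $\|p_V-q_j\otimes p_{V_{-j}}\|_1\le2\epsilon$. Equivalently,
$$\mathbb E\,\|p_{V_j|V_{-j}}-q_j\|_1\le2\epsilon.$$
The vector $V$ has bounded support and bounded density. So $c\le p_{V_{-j}}(V_{-j})\le C$ with probability at least $1/2$. We can therefore choose a value $v_{-j}$ that satisfies these bounds and whose conditional density is within $4\epsilon$ of $q_j$.

This conditional density equals $e^{\psi_j}\mathbf 1_{S_j}$ for a set $S_j$, where
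$$\psi_j(r)=\Psi(r,v_{-j})-\log p_{V_{-j}}(v_{-j})$$
has bounded $C^\alpha(\mathbb R)$ norm. Thus $\tilde q=\bigotimes_je^{\psi_j}\mathbf 1_{S_j}$ satisfies $\|p_V-\tilde q\|_1\le(4d+1)\epsilon$.

On $h(Q)$ we have $|\Psi-\sum_j\psi_j|\le C|p_V-\tilde q|$. Where $\tilde q>0$, this holds because both exponents are bounded. Where $\tilde q=0$, it holds because $p_V\ge c$. Changing variables gives $\int_Q|\Delta|\le C\epsilon$, with $w=\log|\det Dh|$.

The density of $Z$ is bounded, so Proposition 3 yields $\operatorname{err}(\Phi)^\alpha\le C\epsilon$. The second inequality is Pinsker's. Optimality of the exponents is proved in Appendix E.3. ∎

## E Proof of Theorem 4: the minimax rate

Write $p(z)=\mathbf 1_Q(z)\exp\sum_if_i(z_i)$.

### E.1 Upper bound

**A finite list of candidates.** Let $\gamma=\max\{1,d/s\}$ and $\delta\in(0,1]$. A bounded set in $C^r([0,1]^\ell)$ has an $\epsilon$-net in the uniform norm whose cardinality has logarithm $O(\epsilon^{-\ell/r})$ (Kolmogorov and Tikhomirov, 1959). So there are models $(g^a,f^a)$, $a=1,\dots,N$, in our class, with $\log N\le C\delta^{-\gamma}$, such that every true model has an index $a^*$ with
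$$\sup_Q|g-g^{a^*}|\le\delta,\qquad\max_i\|f_i-f_i^{a^*}\|_\infty\le\delta^\alpha.$$
Put $\Phi^a=(g^a)^{-1}$, and let $p^a$ be the latent density of model $a$.

On $g(Q)\cup g^{a^*}(Q)$ we have $|g^{-1}-\Phi^{a^*}|\le L\delta$. In particular, the symmetric difference of these two sets has volume $O(\delta)$. The Hölder bound on their intersection then gives
$$\|p\circ g^{-1}-p^{a^*}\circ\Phi^{a^*}\|_1\le C\delta^\alpha.\tag{8}$$

We treat the Jacobian as a nuisance. Let $\mathcal B$ be the convex set of functions $b\ge1/K$ with $\|b\|_{C^\beta(\mathbb R^d)}\le K$. Choose $K$ so large that $|\det Dg^{-1}|\in\mathcal B$ for all $g\in\mathcal G$. The density of $X$ is then $b_0\cdot(p\circ g^{-1})$ for some $b_0\in\mathcal B$.

Define the convex sets $\mathcal C_a=\{b\cdot(p^a\circ\Phi^a):b\in\mathcal B\}\subset L^1$. By (8), the density of $X$ is within $\epsilon_1=C\delta^\alpha$ of $\mathcal C_{a^*}$.

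**Distance controls error.** For all $a$ and all $b,b'\in\mathcal B$,
$$\operatorname{err}(\Phi^a)^\alpha\le C\,\|b\cdot(p\circ g^{-1})-b'\cdot(p^a\circ\Phi^a)\|_1.\tag{9}$$
To see this, apply Proposition 3 with $h=\Phi^a\circ g$, $\psi_j=f_j^a$ and $w=\log(b'/b)\circ g$. As in the proof of Theorem 3, $|\Delta(z)|$ is at most a constant times the integrand of (9) at $g(z)$, whether or not $h(z)\in Q$.

**Selection by tests.** Let $D_{aa'}$ be the $L^1$ distance between $\mathcal C_a$ and $\mathcal C_{a'}$. For each pair $a<a'$, the Hahn–Banach theorem gives a Borel function $\zeta$ with $|\zeta|\le1$ and a threshold $t$ such that
$$\int\zeta u\ge t+\tfrac12D_{aa'}\ \ (u\in\mathcal C_a),\qquad\int\zeta u\le t-\tfrac12D_{aa'}\ \ (u\in\mathcal C_{a'}).$$
Say that $a$ *beats* $a'$ if the sample mean of $\zeta(X)$ is at least $t$, and that $a'$ beats $a$ otherwise. The *score* of $a$ is the largest $D_{aa'}$ over all $a'$ that beat it, or zero if there are none. Let $\hat a$ minimize the score, and output $\hat\Phi=\Phi^{\hat a}$.

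Let $\xi$ be the largest deviation of these sample means from their expectations. If $D_{a^*a}>2(\epsilon_1+\xi)$, then $a^*$ beats $a$. So $a^*$ has score at most $2(\epsilon_1+\xi)$, while every such $a$ has a larger score. Hence $D_{a^*\hat a}\le2(\epsilon_1+\xi)$.

Taking the infimum over $b,b'$ in (9) and using (8), we obtain $\operatorname{err}(\hat\Phi)^\alpha\le C(\delta^\alpha+\xi)$. Hoeffding's inequality gives $\mathbb P(\xi>x)\le N^2e^{-nx^2/2}$. Therefore
$$\mathbb E\operatorname{err}(\hat\Phi)\le C\delta+C\big(\delta^{-\gamma}/n\big)^{1/(2\alpha)}.$$
Choosing $\delta=n^{-1/(2\alpha+\gamma)}$ proves (a).

For Corollary 1(b), absorb $e^{v\circ g^{-1}}$ and the normalizing constant into $b_0$, and enlarge $K$. The lower bound below applies because $v=0$ is allowed.

### E.2 Lower bound

**Construction.** Fix $f_1,\dots,f_d\in\mathcal F$. For $r\le1/4$, place $\nu\ge cr^{-d}$ disjoint open balls of radius $r$, with centers $c_\ell$, in $Q\cap\{z_2<1/2\}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to one on $\{|x|\le1/2\}$, and compactly supported in the open unit ball.

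Let $R_\varphi$ be the rotation of the first two coordinates with $(R_\varphi x)_1=x_1\cos\varphi+x_2\sin\varphi$. For $0<\vartheta\le1/4$ and $\omega\in\{0,1\}^\nu$, set
$$T^\omega(x)=c_\ell+R_{\omega_\ell\vartheta\chi((x-c_\ell)/r)}(x-c_\ell)$$
on ball $\ell$, and $T^\omega(x)=x$ elsewhere.

This map preserves volume and moves points by at most $\delta:=\vartheta r$. Its inverse $g^\omega$ is obtained by changing the sign of $\vartheta$. By scaling, the Jacobians of both maps are within $C\vartheta r^{1-s}$ of the identity in $C^{s-1}$. Both maps therefore lie in $\mathcal G$ if $\vartheta=\kappa r^{s-1}$ with $\kappa$ small.

**The models are close.** Let $P_\omega$ be the law of $(X,Y)$ under the mixing $g^\omega$. Then $Z=T^\omega(X)$, and $X$ has density $p\circ T^\omega$. On $Q$, this density is bounded below and is uniformly within $C\delta^\alpha$ of $p$. Its $\chi^2$ divergence from $p$ is thus at most $C\delta^{2\alpha}$.

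Given $X$, the label distributions under $\omega$ and under $0$ have Kullback–Leibler divergence at most $\|\Gamma\|^2\delta^2/2$ in both label models. Hence
$$\operatorname{KL}(P_\omega\|P_0)\le C\delta^{2\alpha},\tag{10}$$
where $C$ may now depend on $\Gamma$.

**The models are separated.** For a Borel function $u:Q\to\mathbb R$, define
$$\Lambda_\omega(u)=\inf_{\phi\text{ nondecreasing}}\int_Q|T_1^\omega(x)-\phi(u(x))|^\alpha\,dx.$$
With $\operatorname{Ham}$ the Hamming distance, we claim that
$$\Lambda_\omega(u)+\Lambda_{\omega'}(u)\ge c\,\delta^\alpha r^d\operatorname{Ham}(\omega,\omega').\tag{11}$$

Suppose that $\omega_\ell=1$ and $\omega'_\ell=0$; the opposite case is symmetric. The set
$$A_\ell=\{x:|x-c_\ell|\le r/2,\ (x-c_\ell)_2\ge r/4\}$$
has volume $cr^d$. On it, $T_1^\omega(x)-x_1\ge\frac r4(\sin\vartheta-\vartheta^2)\ge\delta/8$.

Pair $x\in A_\ell$ with $x'=x+\frac{\delta}{16}e_1+\frac12e_2$. This point lies in $Q$ and is fixed by all our maps. Therefore
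$$T_1^\omega(x)-T_1^\omega(x')\ge\delta/16,\qquad T_1^{\omega'}(x)-T_1^{\omega'}(x')=-\delta/16.$$
If $u(x)\le u(x')$, every nondecreasing function of $u$ misses $T_1^\omega$ by at least $\delta/32$ at $x$ or at $x'$. Otherwise the same is true for $T_1^{\omega'}$. The sets $A_\ell$ and their translates are disjoint, so integration proves (11).

**Conclusion.** For $\nu\ge8$, the Varshamov–Gilbert lemma gives $W\subseteq\{0,1\}^\nu$ with $|W|\ge2^{\nu/8}$ and pairwise distances at least $\nu/8$ (Tsybakov, 2009, Lemma 2.9). By (11), there is $c_1>0$ such that, for each $u$, at most one $\omega\in W$ has $\Lambda_\omega(u)<c_1\delta^\alpha$.

Under model $\omega$, we have $\operatorname{err}(\hat\Phi)^\alpha\ge c\min_{j,\pm}\Lambda_\omega(\pm\hat\Phi_j)$. So for some $c_2>0$, any output $\hat\Phi$ has error below $c_2\delta$ for at most $2d$ elements of $W$.

Draw $\omega$ uniformly from $W$. By (10), its mutual information with the sample is at most $Cn\delta^{2\alpha}$. Fano's inequality for lists of size $2d$ gives
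$$\mathbb P\big(\operatorname{err}(\hat\Phi)<c_2\delta\big)\le\frac{Cn\delta^{2\alpha}+\log2}{\log(|W|/2d)}.$$
Take $r=n^{-1/(2\alpha s+d)}$, so that $\delta=\kappa r^s$ and $n\delta^{2\alpha}=\kappa^{2\alpha}r^{-d}$. For small $\kappa$ and large $n$, the right side is at most $1/2$. Thus $\mathcal R_n\ge c_2\delta/2$, which proves (b). ∎

### E.3 Optimality of the exponents in Theorem 3

Fix $r=1/4$ and $\omega\ne0$, and let $\vartheta\to0$. Take $g=\mathrm{id}$ and $\Phi=T^\omega$. The density of $\Phi(X)$ is uniformly within $C\vartheta^\alpha$ of the product density $p$. Total correlation is the smallest divergence from a product law. Hence $\operatorname{TC}(\Phi(X))\le C\vartheta^{2\alpha}$ and $\operatorname{dep}(\Phi(X))\le C\vartheta^\alpha$.

Now consider the term $i=1$ in the error. If $\pi(1)=1$ and $\phi_1$ is nondecreasing, apply (11) with $\omega'=0$ and $u=T_1^\omega$. Since $\Lambda_\omega(T_1^\omega)=0$, this term is at least $c\vartheta^\alpha$. For any other index or orientation, the half of the cube on which $T^\omega$ is the identity already contributes a positive constant. Thus $\operatorname{err}(\Phi)\ge c\vartheta$, and neither exponent can be increased. ∎
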